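# Three-Cycles Are Enough: The Low-Degree Threshold for Camera Location Recovery under Uniform Corruption

Claude

*Autonomous unpublished manuscript*

## Abstract

Robust camera location solvers such as Cycle-Sync judge pairwise directions by their consistency along 3-cycles. We ask how much corruption this information can overcome, and whether longer cycles or other small subgraphs can overcome more. In the uniform corruption model with $n$ Gaussian cameras, edge probability $p$ and corruption probability $q$, the answer is governed by
$$\theta=\max\{n^{2/3}p(1-q),\ np(1-q)^2\}.$$
We prove exact recovery in polynomial time when the first term is at least $20$ or the second is at least $\log^8 n$. Earlier cycle-based guarantees require $p(1-q)\gtrsim\sqrt{\log n/n}$. Conversely, for $q\ge 1/2$, any sum of arbitrary functions of $D$ measurements each has squared correlation $O(D^{12}\theta)$ with every function of the locations. For each fixed $D\ge3$, the transition within this class occurs at $\theta\asymp1$. Thus larger subgraphs do not improve on triangles, although the locations remain identifiable far below the threshold.

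## 1 Introduction

Global Structure-from-Motion (SfM) first estimates camera orientations and then places the cameras using directions between pairs of them. Mismatched keypoints make many of these directions wrong, so the second step must tolerate outliers.

Formally, there are unknown locations $t_1^*,\dots,t_n^*\in\mathbb R^3$ and a viewing graph $G([n],E)$. Each $ij\in E$ carries a possibly corrupted measurement $\gamma_{ij}$ of
$$\gamma_{ij}^*=(t_i^*-t_j^*)/\|t_i^*-t_j^*\|.$$
*Exact recovery* means finding all locations up to a common translation and positive scale.

The Cycle-Sync method of Li, Shi and Lerman [1] is built on 3-cycles. Its authors show that 3-cycle consistency, with no knowledge of distances, improves the known sample complexity. This suggests a question: **are 3-cycles merely convenient, or are they as powerful as any consistency test?**

For rotations they are merely convenient, since every cycle gives an exact test and long clean cycles survive after clean triangles become rare. For directions, a cycle of length four or more gives no equation, because its edge lengths are unknown. However, a subgraph with $v$ cameras and $m$ edges imposes $2m$ equations on $3v-4$ parameters, so there are infinitely many other exact tests. There are also soft tests, which use the uneven distribution of clean directions on paths and cycles. We compare all of these at once.

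### 1.1 Relevant previous works

ShapeFit [2] and LUD [3, 4] have exact recovery guarantees under adversarial corruption. AAB [5] scores an edge by its inconsistency along 3-cycles. Its truncated version, T-AAB [1], is guaranteed to succeed for $p\gtrsim\sqrt{\log n/n}$ and $q\lesssim1/\sqrt{\log n}$. TriDE [6] also uses keypoint data, and recovers directions when $np^2(1-q)^2\gtrsim\log n$. These three cycle-based guarantees need every edge to form a triangle with two clean edges, which forces the exponent $1/2$.

For rotations, Wang and Singer [7] discuss exact cycle tests, and LongSync [8] has guarantees that improve with cycle length. The quantity $np(1-q)^2$ is the usual spectral signal-to-noise ratio of synchronization [9].

Our lower bound concerns functions of low *coordinate degree*, proposed by Hopkins [10] and developed for hypothesis testing by Kunisky [11]. Low-degree polynomial bounds for estimation are due to Schramm and Wein [12] and Sohn and Wein [13]. We borrow their ideas of expanding in underlying independent variables and solving a triangular system. The additional difficulty here is that clean directions on a subgraph may have a singular law, or a density that is unbounded near degenerate configurations. A hardness proof through detection is also unavailable, since one coplanar triangle already reveals that clean edges exist.

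### 1.2 Contributions

1. We show that the coplanarity test on 3-cycles gives exact recovery when $p(1-q)\ge20n^{-2/3}$. At this density almost no clean edge lies in a clean triangle.
2. We give a second solver that is exact when $np(1-q)^2\ge\log^8n$.
3. We prove a matching lower bound for all statistics of low coordinate degree. This is our main result. To our knowledge, it is the first lower bound of this kind for location recovery from directions.

## 2 The Limits of Cycle Consistency

We define the model and the class of statistics in §2.1, describe the solvers in §2.2, and state the theorems in §2.3.

### 2.1 Model and consistency statistics

We use the noiseless uniform corruption model of [1]. The locations are i.i.d. $N(0,I_3)$. Put $\alpha=1-q$ and $\rho=p\alpha$, and assume $\rho>0$. Independently for each pair $i<j$,
$$\gamma_{ij}=\begin{cases}\gamma_{ij}^*&\text{with probability }\rho\quad\text{(clean)},\\ \text{uniform on }S^2&\text{with probability }pq\quad\text{(corrupted)},\\ 0&\text{with probability }1-p\quad\text{(missing)}.\end{cases}$$
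We set $\gamma_{ji}=-\gamma_{ij}$ and write $\gamma_H=(\gamma_e)_{e\in H}$ for a set $H$ of pairs. In this notation $\theta=\max\{n^{2/3}\rho,\ n\rho\alpha\}$. The letter $C$ denotes absolute constants, and "with high probability" refers to $n\to\infty$.

A statistic has *coordinate degree at most $D$* if it has the form
$$f(\gamma)=\sum_{|H|\le D}\varphi_H(\gamma_H)$$
for bounded measurable functions $\varphi_H$. These functions need not be continuous or efficiently computable, and they may depend on $n,p,q$.

Sums of AAB inconsistencies have coordinate degree 3. Coordinate degree $D$ allows any score of cycles of length at most $D$, and any exact realizability test on $D$ edges. It even allows a weighted sum of the Bayes estimates computed from every $D$-edge subgraph.

### 2.2 Two solvers

Both solvers use the linear system
$$\gamma_{ij}\times(t_i-t_j)=0,\qquad ij\in F,\tag{1}$$
for a selected edge set $F$. They run in polynomial time in exact real arithmetic.

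The first solver does not try to classify every edge. About $Cn$ clean triangles already determine most cameras, and the remaining cameras can be triangulated.

**Algorithm 1 (coplanar triangles).**

1. Let $F$ be the union of the observed triangles with $\det(\gamma_{ij},\gamma_{jk},\gamma_{ki})=0$.
2. For $ab\in F$, solve (1) together with $t_b=0$ and $t_a=\gamma_{ab}$. Let $W_{ab}$ be the set of cameras whose location is the same in all solutions.
3. For each $i\notin W_{ab}$, look for observed edges $ij,ik$ with distinct $j,k\in W_{ab}$ whose lines $t_j+\mathbb R\gamma_{ij}$ and $t_k+\mathbb R\gamma_{ik}$ meet. Place $i$ at their intersection.
4. Return the result for any $ab$ for which all cameras are placed.

The second solver starts from the average direction at each camera, which estimates
$$\Phi(t_i^*),\qquad\text{where }\ \Phi(x)=\mathbb E\frac{x-\zeta}{\|x-\zeta\|},\quad\zeta\sim N(0,I_3).$$
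As in Cycle-Sync, it then replaces unknown distances by those of the current iterate. For a configuration $x$ with $\sum_i x_i=0$ and an array $b=(b_{ij})$ of vectors, define
$$w_i=\Big(\frac1n\sum_jx_jx_j^\top\Big)^{-1}x_i,\qquad z_i=\frac1n\sum_jw_j\times b_{ij},\qquad K=\frac1n\sum_iz_iw_i^\top,$$
$$\mathcal R_x(b)_i=\frac12\Big(z_i-\frac1n\sum_jz_j-\frac13Kx_i\Big).$$

**Algorithm 2 (averaging and refinement; $p,q$ known).**

1. Put $L=\log n$ and $r=\lceil10\log_2n\rceil$. Assign each observed edge independently and uniformly to one of $E_0,\dots,E_{r+1}$. Put $p_s=p/(r+2-sp)$.
2. Compute $a_i=((n-1)p_0\alpha)^{-1}\sum_{j:ij\in E_0}\gamma_{ij}$. Let $x_i$ minimize $\|\Phi(x)-a_i\|$, to accuracy $1/n$, over $x\in n^{-1}\mathbb Z^3$ with $\|x\|\le2\sqrt L$. Center the $x_i$ and set $\delta=1/L$.
3. Say that $ij$ *passes* if $\|(x_i-x_j)\times\gamma_{ij}\|\le2\delta$. For $s=1,\dots,r$, set
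$$\hat b_{ij}=\frac{\|x_i-x_j\|}{p_s\alpha}\,(x_i-x_j)\times\gamma_{ij}$$
on the passing edges of $E_s$, and $\hat b_{ij}=0$ elsewhere. Then update $x\leftarrow x+\mathcal R_x(\hat b)$ and $\delta\leftarrow\delta/2$.
4. Solve (1) on the passing edges of $E_{r+1}$, with $t_b=0$ and $t_a=\gamma_{ab}$ for one such edge $ab$.

### 2.3 Why 3-cycles are enough: theory for recovery and its limits

**Theorem 2.1.** *Exact recovery holds with high probability in each of the following cases.*

*(a) $n^{2/3}p(1-q)\ge20$, using Algorithm 1.*

*(b) $np(1-q)^2\ge\log^8n$, using Algorithm 1 if $p\ge n^{-1/3}$ and Algorithm 2 otherwise.*

**Theorem 2.2.** *There is an absolute constant $C$ such that, for all $n,p$, all $q\ge1/2$ and every $f$ of coordinate degree at most $D$,*
$$\operatorname{Var}\big(\mathbb E[f\mid t^*]\big)\le CD^{12}\,\theta\,\operatorname{Var}(f).$$

By Cauchy–Schwarz, $f$ has squared correlation at most $CD^{12}\theta$ with every square-integrable function of $t^*$. In particular, if the entries of $\hat\gamma$ have coordinate degree at most $D$, then
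$$\mathbb E\|\hat\gamma-\gamma_{12}^*\|^2\ge1-CD^{12}\theta,$$
whereas the estimate $0$ has error $1$. The restriction $q\ge1/2$ loses little: if $q<1/2$ and $\theta\to0$, then almost every camera is isolated.

The next statement shows that the bound is attained within the class, and that the obstacle is not a lack of information.

**Proposition 2.3.** *(a) If $\theta\to\infty$, some $f$ of coordinate degree at most $3$ satisfies $\operatorname{Var}(\mathbb E[f\mid t^*])/\operatorname{Var}(f)\to1$.*

*(b) If $np(1-q)\ge2\log n$, exhaustive search achieves exact recovery with high probability.*

To summarize, let $p=n^{-a}$ and $1-q=n^{-b}$, with fixed $a\ge0$ and $b>0$.

- If $a+b<2/3$ or $a+2b<1$, exact recovery takes polynomial time.
- If $a+b>2/3$ and $a+2b>1$, then for some $\varepsilon>0$ all statistics of coordinate degree $n^\varepsilon$ are asymptotically uncorrelated with the locations.
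- The locations are nevertheless identifiable whenever $a+b<1$.

On the complete graph, the threshold is at inlier fraction $n^{-2/3}$. Table 1 compares the recovery guarantees. All proofs are in the supplementary material.

| Method | Sufficient condition |
|---|---|
| ShapeFit [2] | $p\gtrsim n^{-1/2}\log^{1/2}n$ and $pq\lesssim p^5/\log^3n$ |
| LUD [4] | $p\gtrsim n^{-1/3}\log^{1/3}n$ and $pq\lesssim p^{7/3}/\log^{9/2}n$ |
| T-AAB [1] | $p\gtrsim n^{-1/2}\log^{1/2}n$ and $q\lesssim\log^{-1/2}n$ |
| TriDE [6] | $p(1-q)\gtrsim n^{-1/2}\log^{1/2}n$ |
| Theorem 2.1 | $p(1-q)\ge20n^{-2/3}$ **or** $p(1-q)^2\ge n^{-1}\log^8n$ |

*Table 1: The first three rows are as tabulated in [1]. They allow arbitrary corrupted directions, while Theorem 2.1 assumes uniform ones. TriDE recovers directions under additional assumptions on keypoint data.*

## 3 Conclusion and Limitations

Under uniform corruption, 3-cycle consistency works down to clean-edge density $n^{-2/3}$. Together with simple averaging, it reaches the threshold of every statistic of bounded coordinate degree.

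Theorem 2.2 is unconditional for this class, but it is only evidence of hardness for general algorithms. Solvers that invert linear systems, including Cycle-Sync and ours, are not themselves in the class. Algebraic methods also beat low-degree predictions in some noiseless problems [14]. Our recovery guarantees assume exact inliers and independent uniform outliers, and we report no experiments. The powers $D^{12}$ and $\log^8n$ are not optimized.

# Supplementary Material

Section A proves Theorem 2.1, Section B proves Theorem 2.2, and Section C proves Proposition 2.3. Section B can be read independently.

## A Proofs of exact recovery

We first establish two lemmas and then conclude the theorem.

**Lemma A.1.** *Almost surely, for every 6-connected graph $(W,F)$ of clean edges, all solutions of (1) have the form $t_i=\lambda t_i^*+b$ on $W$.*

**Proof.** We use the classical correspondence between parallel redrawings and infinitesimal motions [15]. Write $t_i-t_j=\lambda_{ij}(t_i^*-t_j^*)$ on $F$. Project onto the first two coordinates and rotate the projected $t_i$ by $90^\circ$. This gives an infinitesimal motion of the planar bar framework on the projected $t_i^*$, which is almost surely generic.

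Every generic 6-connected planar framework is infinitesimally rigid [16]. The motion is therefore trivial, so all $\lambda_{ij}$ are equal. Connectivity finishes the proof. ∎

**Lemma A.2.** *Let $x,u$ be centered configurations, with $x$ spanning $\mathbb R^3$, and let $b_{ij}=(x_i-x_j)\times(u_i-u_j)$. Then $\mathcal R_x(b)=u-\sigma x$, where $\sigma=\frac1{3n}\sum_j\langle u_j,w_j\rangle$.*

**Proof.** We have $\sum_jw_j=0$ and $\frac1n\sum_jw_jx_j^\top=I$. Put $S=\frac1n\sum_ju_jw_j^\top$, so that $\operatorname{tr}S=3\sigma$. Expanding the vector triple products gives
$$z_i=2u_i+Sx_i-3\sigma x_i+\bar z,$$
where $\bar z$ does not depend on $i$ and hence is the mean of the $z_i$. It follows that $K=3S-3\sigma I$. Substituting into $\mathcal R_x$ gives the claim. ∎

### Proof of Theorem 2.1(a)

*Any output is correct.* A uniform direction almost surely avoids any plane chosen independently of it. Hence $F$ is exactly the union of the clean triangles. The normalized ground truth solves the system in Step 2, so the locations on $W_{ab}$ are correct. If two lines meet in Step 3, then $\det(\gamma_{ij},\gamma_{ik},\gamma_{jk}^*)=0$. Almost surely both edges are then clean, and the intersection is the correct point.

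*An output exists.* Put $\rho'=10n^{-2/3}$. We may couple the clean graph to contain the union of two independent copies of $G(n,\rho')$. Let $F'\subseteq F$ be the union of the triangles of the first copy, and let $h=\lceil n/20\rceil$.

Fix two disjoint sets of $h$ vertices. Consider the triangles with one vertex in each set and the third outside both. For large $n$, their expected number is $\nu=h^2(n-2h)\rho'^3\ge2n$. The expected number of pairs of them that share an edge is $\Delta\le3n\rho'^2\nu=o(\nu)$. By Janson's inequality [17], none is present with probability at most $e^{-\nu+\Delta}$. There are at most $4^n$ choices of the two sets. Thus, with high probability,
$$\text{any two disjoint sets of $h$ vertices are joined by an edge of }F'.\tag{2}$$

We now use a standard expansion argument. Let $N(S)$ be the external neighborhood of $S$ in $F'$. Choose a largest $S$ with $|S|\le2h$ and $|N(S)|\le5|S|$. If $|S|\ge h$, then (2) gives $n<h+|S|+|N(S)|\le13h$, which is false. So $|S|<h$.

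The graph induced by $F'$ on $W=[n]\setminus S$ is 6-connected. Otherwise, deleting at most five vertices splits it into two nonempty parts with no edge between them. By (2), the smaller part $S'$ has fewer than $h$ vertices. Then $|S\cup S'|\le2h$ and $|N(S\cup S')|\le5|S|+5\le5|S\cup S'|$, contradicting the choice of $S$.

By Lemma A.1, $W\subseteq W_{ab}$ for every edge $ab\in F'$ inside $W$. The second random graph is independent of $W$. In it, each vertex outside $W$ has a binomial number of neighbors in $W$, with mean at least $9n^{1/3}$. With high probability all these numbers are at least two, so Step 3 places every remaining camera. ∎

### Proof of Theorem 2.1(b)

If $p\ge n^{-1/3}$, then $(n^{2/3}\rho)^2=(np\alpha^2)(n^{1/3}p)\ge L^8$, and part (a) applies. Assume $p<n^{-1/3}$, and put
$$\varepsilon=\sqrt{L/(np_0\alpha^2)}\le CL^{-3}.$$
The following hold with high probability:

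- All $\|t_i^*\|\le2\sqrt L$, and all pairwise distances are at least $1/n$.
- The empirical mean and covariance of the locations are $o(1)$ and $I+o(1)$.
- All degrees in $E$ are at most $2n^{2/3}$.

*Initialization.* Given $t_i^*$, the vector $a_i$ is an average of independent vectors with mean $\Phi(t_i^*)$. Bernstein's inequality gives $\max_i\|a_i-\Phi(t_i^*)\|\le C\varepsilon$ with high probability. For a unit vector $u$,
$$u^\top\nabla\Phi(x)\,u=\mathbb E\frac{\|u\times(x-\zeta)\|^2}{\|x-\zeta\|^3}\in\Big[\frac1{C(1+\|x\|)^3},\ C\Big].$$
For the lower bound, restrict to $\|\zeta\|\le1$, bound the denominator, and use the symmetry $\zeta\mapsto-\zeta$ in the numerator. Hence the initial error is at most $CL^{3/2}(\varepsilon+1/n)=o(1/L)$.

*Refinement.* We maintain the invariant $\max_i\|x_i-\tau_i\|\le\delta$, where $\tau$ is the centered ground truth multiplied by a factor in $[1/2,2]$. It implies
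$$\|x_i\|,\ \|w_i\|\le C\sqrt L,\qquad\frac1n\sum_i\|w_i\|\le C.$$
Put $u=\tau-x$ and
$$b_{ij}=(x_i-x_j)\times(u_i-u_j)=\|\tau_i-\tau_j\|\,(x_i-x_j)\times\gamma_{ij}^*.$$
Lemma A.2 gives $x+\mathcal R_x(b)=(1-\sigma)\tau+\sigma u$, with $|\sigma|\le C\delta$.

Condition on $t^*$ and on the batches before $E_s$, including their measurements. Each unused pair lies in $E_s$ independently with probability $p_s$, and is then clean with probability $\alpha$. Every clean edge passes, because $(x_i-x_j)\times\gamma_{ij}^*=-(u_i-u_j)\times\gamma_{ij}^*$. Corrupted edges contribute mean zero, because the test is invariant under $\gamma_{ij}\mapsto-\gamma_{ij}$. Therefore $\|\mathbb E\hat b_{ij}-b_{ij}\|\le4\delta^2$ on unused pairs.

Each vertex has at most $2n^{2/3}$ used pairs, and on these $\|b_{ij}\|\le C\sqrt L\,\delta$. Also, $w_j\times\hat b_{ij}$ has norm at most $CL\delta/(p_s\alpha)$ and is nonzero with probability at most $p_s$. By Bernstein's inequality, with probability at least $1-n^{-2}$, replacing $b$ by $\hat b$ changes every $z_i$ by at most
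$$C\delta\,(\delta+Ln^{-1/3}+L\varepsilon)\le C\delta/L.$$
It then changes every entry of $\mathcal R_x(b)$ by at most $C\delta/\sqrt L$. For large $n$, the new iterate is within $\delta/2$ of $(1-\sigma)\tau$. The accumulated scale factor is $1+O(1/L)$, so the invariant holds in all $r$ rounds.

*Last step.* Now $\delta\le n^{-10}$ and $\|x_i-x_j\|\ge1/(3n)$. A corrupted edge of $E_{r+1}$ passes with probability at most $C(n\delta)^2$, so with high probability exactly the clean edges pass. They form a copy of $G(n,\rho/(r+2))$. For fixed $k$, a random graph with edge probability at least $2\log n/n$ is $k$-connected with high probability [17]. Lemma A.1 concludes the proof. ∎

## B Proof of the lower bound

We first control the singularities of the law of clean directions on a sparse graph. We then bound the contribution of each subgraph to a statistic, and finally sum these contributions.

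In this section we write $t=t^*$, and $d_e=t_i-t_j$ for $e=ij$ with $i<j$. Let $U$ be the uniform probability measure on $S^2$ or on a product of spheres. Let $\Omega=S^2\cup\{0\}$, and define
$$Q=\frac{(1-p)\delta_0+pq\,U}{1-\rho},\qquad P_e=(1-\rho)Q+\rho\,\delta_{\gamma_e^*},\qquad\mu_e=Q+\rho\,\delta_{\gamma_e^*}.$$
Given $t$, the measurements are independent with laws $P_e$. Since $q\ge1/2$,
$$\mu_e\ge\rho\,\delta_{\gamma_e^*}\qquad\text{and}\qquad\mu_e\ge\frac{\rho}{2\alpha}\,U.\tag{3}$$
Put $\mu_H=\bigotimes_{e\in H}\mu_e$. For a function $g$ on $\Omega^H$, possibly depending on $t$, put
$$\|g\|_H^2=\mathbb E\int g^2\,d\mu_H.$$
We write $V(J)$ for the set of endpoints of a set $J$ of pairs. We call $J$ *attached to* $A\subseteq[n]$ if every connected component of $J$ meets $A$.

### B.1 Closure equations on sparse graphs

Consider an oriented multigraph with edge set $J$ of size $m$, whose cycle matroid has rank $v$. Put $c=m-v$. Let $Z$ be its $c\times m$ signed fundamental cycle matrix with respect to a spanning forest, with columns $z_e$.

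For $y\in(S^2)^J$, let $M(y)$ be the $3c\times m$ matrix with columns $z_e\otimes y_e$. Thus $M(y)\ell=0$ says that the edge vectors $\ell_ey_e$ close every cycle. Write $M_B$ for the submatrix with columns in $B$.

**Lemma B.1.** *Suppose $v>2m/3$ and $\operatorname{rk}(S)\ge(v/m)|S|$ for all $S\subseteq J$. Put $\eta=1-3c/m\in(0,1]$. There is a probability vector $(\pi_B)$ on the $3c$-element subsets of $J$ such that*
$$\psi(y):=\prod_B|\det M_B(y)|^{-\pi_B}\qquad\text{satisfies}\qquad\int\psi^{1+\eta}\,dU\le m^{2m}.$$

**Proof.** If $c=0$, then $\psi=1$. Assume $c>0$. The columns of $Z$ represent the dual matroid, whose rank function satisfies
$$\operatorname{rk}^*(S)=|S|+\operatorname{rk}(J\setminus S)-v\ge(c/m)|S|.$$
By the matroid union theorem [18], the union of three copies of this dual has rank function
$$\operatorname{rk}_3(S)=\min_{S'\subseteq S}\big(|S\setminus S'|+3\operatorname{rk}^*(S')\big)\ge(1-\eta)|S|,$$
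with equality for $S=J$. By Edmonds' theorem [18], the convex hull of the indicator vectors of its bases is
$$\{x\ge0:\ x(S)\le\operatorname{rk}_3(S)\text{ for all }S,\ \ x(J)=3c\}.$$
This polytope contains the constant vector $1-\eta$. Hence there is a probability vector $\pi$ with $\sum_{B\ni e}\pi_B=1-\eta$ for every $e$, supported on disjoint unions $B=C_1\sqcup C_2\sqcup C_3$ of three column bases of $Z$.

Fix such a $B$. The determinant $\det M_B(y)$ is linear in each $y_e$, $e\in B$. Let $y_e^0$ be the $a$-th standard basis vector for $e\in C_a$. Then $|\det M_B(y^0)|=\prod_a|\det Z_{C_a}|\ge1$.

A coordinate of a uniform point of $S^2$ is uniform on $[-1,1]$. So for $0<s<1$, $b\in\mathbb R^3$ and any unit vector $y^0$,
$$\int|\langle b,y\rangle|^{-s}\,U(dy)=\frac{\|b\|^{-s}}{1-s}\le\frac{|\langle b,y^0\rangle|^{-s}}{1-s}.$$
Applying this to one variable at a time, with $s=1-\eta^2$, gives
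$$\int|\det M_B|^{-(1-\eta^2)}\,dU\le\eta^{-6c}.$$

Finner's inequality [19] concerns a product probability measure and functions $g_B\ge0$ depending only on the coordinates in $B$. It states that $\int\prod_Bg_B^{a_B}\le\prod_B(\int g_B)^{a_B}$ whenever $a_B\ge0$ and $\sum_{B\ni e}a_B=1$ for all $e$. Take $g_B=|\det M_B|^{-(1-\eta^2)}$ and $a_B=\pi_B/(1-\eta)$. This yields
$$\int\psi^{1+\eta}\,dU\le\eta^{-6c/(1-\eta)}=\eta^{-2m}\le m^{2m},$$
since $\eta\ge1/m$. ∎

### B.2 The contribution of one subgraph

The first inequality in (3) alone would give the next lemma without the power of $\alpha$. The point is to gain one factor of $\alpha$ for each degree of freedom that the directions leave undetermined.

**Lemma B.2.** *Let $J$ be attached to $A$, with $1\le m=|J|\le D$. Put $X=A\cup V(J)$, $v=|X\setminus A|$ and $\Gamma=4D+\|t_X\|^2$, and assume $|X|\le2D$. For every bounded measurable $g$ on $\Omega^J$,*
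$$\Big(\rho^m\,\mathbb E[g(\gamma_J^*)\mid t_A]\Big)^2\le(CD^5)^m\rho^m\alpha^{(3v-2m)_+}\ \mathbb E\Big[\Gamma^{4m}\int g^2\,d\mu_J\ \Big|\ t_A\Big].$$

**Proof.** *Step 1: ordering the edges by density.* Merge $A$ into one vertex. Then $J$ becomes a connected multigraph whose cycle matroid has rank $v$. As in the principal partition of a matroid [20], repeatedly choose a nonempty set of remaining edges that minimizes the ratio of rank to size, and contract it. These ratios are nondecreasing, because the union of two consecutive pieces was a candidate for the first of them.

Let $J_0$ be the union of the pieces with ratio at most $2/3$. Let $J_1,\dots,J_s$ be the other pieces in order, with sizes $m_i$ and with ranks $v_i$ after contraction of the earlier pieces. By minimality, each $J_i$ with $i\ge1$ satisfies the hypotheses of Lemma B.1. Fix a spanning forest $T_i$ of this minor, and let $Z_i,\psi_i,\eta_i$ be the corresponding objects. Since $\eta_i=3v_i/m_i-2$,
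$$0<\eta_1\le\dots\le\eta_s\le1,\qquad(3v-2m)_+\le\sum_{i=1}^s\eta_im_i\le m.\tag{4}$$

*Step 2: a density bound.* Fix $0\le j<s$. Let $\mathcal F_j$ be generated by $t_A$ and the vectors $d_e$, $e\in J_{\le j}$. We claim that
$$\operatorname{Law}\big(\gamma^*_{J_{>j}}\mid\mathcal F_j\big)\le(CD^{3/2}\Gamma_j^2)^m\prod_{i>j}\psi_i\ dU\tag{5}$$
for an $\mathcal F_j$-measurable $\Gamma_j\le\Gamma$.

Let $\mathcal V\subseteq\mathbb R^X$ consist of the vectors that vanish on $A$ and agree at the endpoints of each edge of $J_{\le j}$. Write $t_X=\bar t+\xi$, where $\xi$ is the orthogonal projection onto $\mathcal V\otimes\mathbb R^3$. Then $\bar t$ generates $\mathcal F_j$, and $\xi$ is an independent standard Gaussian in that subspace. Put $\Gamma_j=4D+\|\bar t\|^2$. For the rest of this step we condition on $\bar t$.

Let $F=J_{>j}$ and $T=\bigcup_{i>j}T_i$. Taking differences along $T$ is a bijection $\mathcal V\to\mathbb R^T$. The space $\mathcal V$ has an orthogonal basis of component indicators, each of norm at most $\sqrt{2D}$. In this basis the bijection has a nonsingular integer matrix. Hence $d_T$ determines $\xi$ and has density
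$$h\le D^{3m/2}e^{-\|\xi\|^2/2}.$$

Each fundamental cycle of the minor $J_i$ closes up through earlier edges and through $A$. The vectors of those earlier edges are linear combinations of $d_e$, $e\in T_{j+1}\cup\dots\cup T_{i-1}$, and of $\mathcal F_j$-measurable vectors. We therefore have relations $Zd_F=b$, with $b$ fixed by the conditioning. Here $Z$ is block lower triangular with diagonal blocks $Z_i$, and its columns indexed by $F\setminus T$ form an identity matrix.

For $0<\epsilon\le1$, add to each $d_e$, $e\in F\setminus T$, an independent vector uniform in the ball of radius $\epsilon$. Let $k_\epsilon$ be the joint density of these perturbations, with $k_\epsilon=1$ if there are none. The perturbed edge vectors have density $h(x_T)\,k_\epsilon(Zx-b)$. On its support,
$$(1+\|x_e\|)^2\le8(\Gamma_j+\|\xi\|^2)\le8\Gamma_j\,e^{\|\xi\|^2/(4D)}.$$
Since $|F|\le m\le D$, this density is at most
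$$(64D^{3/2}\Gamma_j^2)^m\,k_\epsilon(Zx-b)\prod_{e\in F}(1+\|x_e\|)^{-4}.$$
Pass to polar coordinates $x_e=\ell_ey_e$, for which $dx_e=4\pi\ell_e^2\,d\ell_e\,U(dy_e)$. The perturbed directions have density at most
$$(CD^{3/2}\Gamma_j^2)^m\int_{(0,\infty)^F}k_\epsilon(M(y)\ell-b)\prod_{e\in F}(1+\ell_e)^{-2}\,d\ell,$$
where $M(y)$ is formed from $Z$ as before.

Choose $B_i\subseteq J_i$ of size $3(m_i-v_i)$, and put $B=\bigcup_{i>j}B_i$. Drop the factors $(1+\ell_e)^{-2}$ for $e\in B$, integrate first over $\ell_B$, and then integrate over the other lengths. This bounds the integral by $|\det M_B(y)|^{-1}$. By block triangularity, this determinant is the product of the determinants for the individual pieces.

Taking the geometric mean over the $B_i$, with the weights from Lemma B.1, gives (5) for the perturbed directions. The right side of (5) is a finite measure that does not depend on $\epsilon$. Letting $\epsilon\to0$ against nonnegative continuous test functions proves (5).

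*Step 3: weighted Cauchy–Schwarz.* Put
$$W_i=(2\alpha)^{m_i}\psi_i(\gamma^*_{J_i}),\qquad R=\max_{0\le j\le s}\ \prod_{i>j}W_i^{-1}.$$
Each $W_i$ is positive, and it is almost surely finite by (5). We have
$$\mathbb E[g(\gamma_J^*)\mid t_A]^2\le\mathbb E[g(\gamma_J^*)^2R\mid t_A]\ \mathbb E[R^{-1}\mid t_A].\tag{6}$$
For $j<s$, inequalities (5) and (3) give
$$\begin{aligned}\mathbb E\Big[g(\gamma_J^*)^2\prod_{i>j}W_i^{-1}\ \Big|\ \mathcal F_j\Big]&\le(CD^{3/2}\Gamma_j^2)^m(2\alpha)^{-|J_{>j}|}\int g(\gamma^*_{J_{\le j}},y)^2\,U(dy)\\&\le(CD^{3/2}\Gamma^2)^m\rho^{-m}\int g^2\,d\mu_J.\end{aligned}$$
For $j=s$ we use $g(\gamma_J^*)^2\le\rho^{-m}\int g^2\,d\mu_J$. Summing over the $s+1\le2^m$ values of $j$,
$$\mathbb E[g(\gamma_J^*)^2R\mid t_A]\le(CD^{3/2})^m\rho^{-m}\,\mathbb E\Big[\Gamma^{2m}\int g^2\,d\mu_J\ \Big|\ t_A\Big].\tag{7}$$

For the other factor, set $\eta_0=0$ and $\eta_{s+1}=1$. By (4), the differences $\eta_{j+1}-\eta_j$ are nonnegative and sum to one. Hence
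$$R^{-1}\le\prod_{j=0}^s\Big(\prod_{i>j}W_i\Big)^{\eta_{j+1}-\eta_j}=\prod_{i=1}^sW_i^{\eta_i}.$$
Now (5) with $j=0$, Lemma B.1 and (4) give
$$\mathbb E[R^{-1}\mid t_A]\le(CD^{7/2})^m\alpha^{(3v-2m)_+}\,\mathbb E[\Gamma^{2m}\mid t_A].\tag{8}$$
This is also true if $s=0$, since then $R=1$ and $3v\le2m$.

Finally, $\mathbb E(\chi_N^2)^k\le(N+2k)^k$. By Minkowski's inequality and $v\le m\le D$,
$$\mathbb E[\Gamma^{2m}\mid t_A]\le(11D+\|t_A\|^2)^{2m}.$$
The right side depends only on $t_A$ and is at most $(3\Gamma)^{2m}$, so it can be moved inside the expectation in (7). Combining (6)–(8) proves the lemma. ∎

### B.3 Summing over subgraphs

**Lemma B.3.** *There is an absolute $C\ge1$ such that $\omega=CD^{11}\theta$ has the following property. Let $H$ be a set of pairs inside $A$, and let $1\le m\le D$. Let $J$ range over any family of $m$-element sets that are attached to $A$, are disjoint from $H$, and satisfy $|A\cup V(J)|\le2D$. For bounded deterministic functions $u_J$ on $\Omega^{H\cup J}$,*
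$$\Big\|\sum_J\rho^m\,\mathbb E[u_J(\,\cdot\,,\gamma_J^*)\mid t_A]\Big\|_H^2\le\omega^m\sum_J\|u_J\|_{H\cup J}^2.$$

**Proof.** Apply Lemma B.2 to $u_J(y_H,\cdot)$, integrate against $\mu_H$, which depends only on $t_A$, and take expectations. The quantity $\int u_J^2\,d\mu_{H\cup J}$ depends on $t_X$ only through $t_X/\|t_X\|$. It is therefore independent of $\Gamma$, and $\mathbb E\Gamma^{4m}\le(18D)^{4m}$. So the term indexed by $J$ has squared norm at most $\kappa_J\|u_J\|^2_{H\cup J}$, where
$$\kappa_J=(CD^9)^m\rho^m\alpha^{(3v-2m)_+},\qquad v=|V(J)\setminus A|.$$
By the triangle and Cauchy–Schwarz inequalities, it suffices to show $\sum_J\kappa_J\le\omega^m$.

Attachment implies $0\le v\le m$. For each $v$ there are at most $n^v(2D^2)^m$ sets $J$. If $3v\le2m$, then $n^v\rho^m\le(n^{2/3}\rho)^m\le\theta^m$. Otherwise,
$$n^v\rho^m\alpha^{3v-2m}=(n\rho\alpha)^{3v-2m}\,(n^{2/3}\rho)^{3(m-v)}\le\theta^m.$$
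Summing over the $m+1\le2^m$ values of $v$ finishes the proof. ∎

The last identity is where the two terms of $\theta$ arise. Each undetermined degree of freedom contributes $n\rho\alpha$, and each independent cycle contributes $n^2\rho^3$, the same as a triangle.

### Proof of the main theorem (Theorem 2.2)

We show that $\operatorname{Var}(\mathbb E[f\mid t])\le144D\omega\operatorname{Var}(f)$. This is trivial if $D\omega>1/16$ or $\operatorname{Var}(f)=0$. Assume therefore that $D\omega\le1/16$, $\mathbb Ef=0$ and $\mathbb Ef^2=1$. Since $\rho\le\theta\le\omega$, we have $(1-\rho)^D\ge1/2$.

*Step 1: two orthogonal expansions.* Let $Q_e$ and $P_e$ also denote integration of coordinate $e$ against $Q$ and $P_e$. Define, pointwise,
$$f_H=\prod_{e\in H}(I-Q_e)\prod_{e\notin H}Q_e\,f.$$
Then $f=\sum_Hf_H$, each $f_H$ has $Q$-mean zero in each of its arguments, and $f_H=0$ for $|H|>D$. Put
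$$h_H(y_H)=\sum_{J\cap H=\emptyset}\rho^{|J|}f_{H\cup J}(y_H,\gamma_J^*).$$
If $Qu=0$, then
$$P_eu=\rho\,u(\gamma_e^*),\qquad\operatorname{Var}_{P_e}(u)=(1-\rho)\int u^2\,d\mu_e.$$
By the first identity, the Hoeffding component of $f$ indexed by $H$, under $\bigotimes_eP_e$, is $\prod_{e\in H}(I-P_e)h_H$. In particular, $h_\emptyset=\mathbb E[f\mid t]$. Using orthogonality and then the second identity in one coordinate at a time, we get
$$1=\sum_H(1-\rho)^{|H|}\|h_H\|_H^2,\qquad\text{so}\qquad\sum_H\|h_H\|_H^2\le2.\tag{9}$$

*Step 2: averaging out unattached components.* Define the deterministic functions
$$g_H(y_H)=\sum_{K:\,V(K)\cap V(H)=\emptyset}\rho^{|K|}\,\mathbb Ef_{H\cup K}(y_H,\gamma_K^*),$$
and put $N_k^2=\sum_{|H|=k}\|g_H\|_H^2$. These numbers are finite, and they vanish for $k>D$. We claim that $N:=\max_{k\ge1}N_k\le3$.

Fix $H\ne\emptyset$. Split each index set in the definition of $h_H$ into the components that meet $V(H)$ and the remaining components. The latter involve a disjoint set of cameras and can be averaged first. This gives
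$$\mathbb E[h_H(y_H)\mid t_{V(H)}]=g_H(y_H)+\sum_J\rho^{|J|}\,\mathbb E[g_{H\cup J}(y_H,\gamma_J^*)\mid t_{V(H)}].\tag{10}$$
Here $J$ is nonempty, disjoint from $H$ and attached to $V(H)$, with $|H|+|J|\le D$.

Since $\mu_H$ depends only on $t_{V(H)}$, Jensen's inequality bounds the norm of the left side by $\|h_H\|_H$. Apply Lemma B.3 to the terms with $|J|=m$, and sum over $|H|=k$. Each union $H\cup J$ occurs at most $\binom{k+m}m\le D^m$ times. By (9), (10) and the triangle inequality,
$$N_k\le\sqrt2+\sum_{m\ge1}(D\omega)^{m/2}N_{k+m}\le\sqrt2+N/3.$$
Thus $N\le3$.

*Step 3: dependence on the locations.* For $A\subseteq[n]$, let $\Pi_A=\prod_{i\in A}(I-\mathbb E_{t_i})$, which is an orthogonal projection. The Hoeffding decomposition in the independent locations gives
$$\operatorname{Var}(h_\emptyset)=\sum_{A\ne\emptyset}\mathbb E\big(\Pi_A\mathbb E[h_\emptyset\mid t_A]\big)^2.$$
The projection removes every term of $h_\emptyset$ whose edges miss a vertex of $A$. Splitting the other terms into components as in Step 2,
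$$\Pi_A\mathbb E[h_\emptyset\mid t_A]=\Pi_A\sum_{\substack{J\text{ attached to }A\\ A\subseteq V(J)}}\rho^{|J|}\,\mathbb E[g_J(\gamma_J^*)\mid t_A].$$
Apply Lemma B.3 with $H=\emptyset$. A given $J$ of size $m$ occurs for at most $2^{|V(J)|}\le4^m$ sets $A$. Therefore
$$\operatorname{Var}(h_\emptyset)^{1/2}\le\sum_{m\ge1}(4\omega)^{m/2}N_m\le12\sqrt\omega.$$
Since $\omega=CD^{11}\theta$, the theorem follows. ∎

## C Sharpness and identifiability

**Proof of Proposition 2.3(a).** Let $I_{1jk}$ indicate that the triangle $1jk$ is observed and coplanar. Almost surely, this means that its three edges are clean. Consider
$$f^{(1)}=\frac1{(n-1)\rho}\sum_{j\ne1}\gamma_{1j},\qquad f^{(3)}=\frac1{(n-1)(n-2)\rho^3}\sum_{\substack{j,k\ne1\\ j\ne k}}I_{1jk}\,\gamma_{1j}.$$
Given $t_1^*$, both have mean $\Phi(t_1^*)$. The terms of $f^{(1)}$ are then independent, so
$$\mathbb E\|f^{(1)}-\Phi(t_1^*)\|^2\le\frac1{(n-1)\rho\alpha}.$$
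Two terms of $f^{(3)}$ are conditionally independent unless their index pairs overlap. Overlapping terms involve five edges or three edges. Hence
$$\mathbb E\|f^{(3)}-\Phi(t_1^*)\|^2\le C\,\frac{n^3\rho^5+n^2\rho^3}{n^4\rho^6}=\frac C{n\rho}+\frac C{n^2\rho^3}.$$
One of these two errors is $O(1/\theta)$. Let $f$ be the first entry of that statistic. Then $\mathbb E\operatorname{Var}(f\mid t^*)\to0$, while $\operatorname{Var}(f)\to\operatorname{Var}(\Phi_1(t_1^*))>0$. ∎

**Proof of Proposition 2.3(b).** Search for a nonempty $F\subseteq E$ and distinct points $t_1,\dots,t_n$ with two properties:

- The points realize the measured directions on $F$.
- For each $e\in F$, the system (1) on $F\setminus\{e\}$ has only the solutions $\lambda t+b$.

For such an $F$, each $\gamma_e$ is determined up to sign by the other measurements on $F$. A corrupted measurement takes either prescribed value with probability zero. There are finitely many pairs $(F,e)$, so almost surely every such $F$ is clean. Then $t^*$ solves (1) on $F$, and $t$ is an exact recovery.

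If $n\rho\ge2\log n$, the clean graph is 7-connected with high probability [17]. It remains 6-connected after any edge is deleted, so by Lemma A.1 it qualifies as $F$. ∎
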